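# A Sharp Hölder Threshold for Generic Metric Subregularity of Subsmooth Generalized Constraint Equations in Euclidean Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how often the equation $g(x)\in F(x)$, $x\in A$, is metrically subregular at all of its solutions. The graph of $F:\mathbb R^n\rightrightarrows\mathbb R^m$ and the set $A$ are subsmooth with Hölder exponent $\alpha$, and $g$ is $C^{1,\alpha}$. We also assume a compatibility condition, which is automatic when $A=\mathbb R^n$ or $F$ is Lipschitz-like. If $\alpha>(n-1)/(n+1)$, almost every affine perturbation of $g$ makes the equation metrically regular at every solution, and we find the optimal tail exponent of the modulus. If $\alpha<(n-1)/(n+1)$, metric subregularity can fail for every $g$ in a ball of $C^{1,\alpha}$. For every $\alpha$, regularity on a bounded set is obtained by perturbations that are arbitrarily small in $C^{1,\beta}$, $\beta<\alpha$. For two sets in $\mathbb R^d$ under rigid motions, the threshold is $1-2/d$. At the critical exponents we prove the almost-everywhere results only under a little-$o$ condition.

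## 1. Introduction

Let $f,g:\mathbb R^n\to\mathbb R$, and let $S$ be the solution set of

$$f(x)\le g(x).\tag{1.1}$$

A local error bound at $a\in S$ is an estimate $d(x,S)\le\tau[f(x)-g(x)]_+$ for all $x$ near $a$.

More generally, let $F:\mathbb R^n\rightrightarrows\mathbb R^m$ be a closed multifunction, $A\subseteq\mathbb R^n$ a closed set, and $g:\mathbb R^n\to\mathbb R^m$ a $C^1$ map. Write $S(g)$ for the solution set of the generalized constraint equation

$$g(x)\in F(x)\quad\text{subject to }x\in A.\tag{GCE$_g$}$$

The equation is *metrically subregular* at $a\in S(g)$ if, for some $\tau>0$ and all $x$ near $a$,

$$d(x,S(g))\le\tau\big(d(g(x),F(x))+d(x,A)\big).\tag{1.2}$$

It is *metrically regular* at $a$ if, for some $\tau>0$ and all $(x,y)$ near $(a,0)$,

$$d(x,S(g+y))\le\tau\big(d(g(x)+y,F(x))+d(x,A)\big).\tag{1.3}$$

The infima of the admissible constants are denoted by $\operatorname{subreg}(g,a)\le\operatorname{reg}(g,a)$. Inequality (1.1) is the case $F(x)=[f(x),+\infty)$, $A=\mathbb R^n$.

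Subsmooth sets were introduced by Aussel, Daniilidis and Thibault [1]. Following Zheng and Ng [2], He, Yang and Zhang [3] gave necessary conditions and sufficient conditions for (1.2) when the data are subsmooth and $g$ is constant. These conditions involve the normal cones of the unknown solution set at all points near $a$, so they are hard to verify. It is therefore natural to ask whether a typical subsmooth equation satisfies (1.2).

Such genericity is known for sufficiently smooth programs [4] and for semialgebraic or stratifiable data [5, 6]. Federer [7] proved that two sets of positive reach meet transversally after almost every rigid motion. Fu, Pokorný and Rataj [8] extended his theory to weakly regular sublevel sets of differences of convex functions, by bounding the Minkowski content of the normal bundle. These results do not cover subsmooth sets, whose normal bundles can be fractal. In the negative direction, Whitney [9] found a $C^1$ function of two variables with an interval of critical values, and Buczolich [10] found one that is tangent to an open set of planes.

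In this paper we locate the transition. We measure subsmoothness by an exponent $\alpha\in(0,1]$, where $\alpha=1$ is prox-regularity, and put

$$\alpha_n:=\frac{n-1}{n+1},\qquad\gamma:=n+1-\frac{n-1}{\alpha}.\tag{1.4}$$

For $\alpha$-subsmooth pairs $(F,A)$ (Definition 3.1, which includes the compatibility condition) and $g\in C^{1,\alpha}$, we prove the following.

1. If $\alpha>\alpha_n$, then (GCE$_{g+\ell}$) is metrically regular at every solution for almost every affine map $\ell$. For solutions and perturbations in bounded sets, the modulus exceeds $t$ on a set of measure $O(t^{-\gamma})$. The exponent $\gamma$ is optimal (Theorems 4.1 and 4.5).
2. If $\alpha<\alpha_n$, there is $f\in C^{1,\alpha}$ such that, for *every* $g$ in the unit ball of $C^{1,\alpha}$, (1.1) has a solution with no local error bound (Theorem 4.4).
3. For every $\alpha$ and every $\beta<\alpha$, regularity at all solutions in a bounded set can be obtained by a smooth perturbation that is arbitrarily small in $C^{1,\beta}$ (Theorem 4.9).

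The threshold does not depend on $m$. We also extend Federer's transversality statement to $\alpha$-subsmooth sets in $\mathbb R^d$ with $\alpha>1-2/d$, and show that it fails for $\alpha<1-2/d$. In infinite-dimensional Hilbert space, the failure in item 2 occurs even for $\alpha=1$. The case $\alpha=\alpha_n$ is settled only in part; see Remark 4.11.

## 2. Preliminaries

Finite-dimensional spaces and their products carry Euclidean norms. We write $B$ for the closed unit ball and $B(a,\delta)$ for an open ball. The Fréchet, limiting and Clarke normal cones of a closed set $E$ are denoted by $\widehat N(E,z)$, $N(E,z)$ and $N_c(E,z)$; see [11].

A *modulus* is a continuous, concave, nondecreasing function $\omega:[0,\infty)\to[0,\infty)$ that vanishes exactly at $0$. Thus $\omega(r)/r$ is nonincreasing. A $C^1$ map $g$ is of class $C^{1,\omega}$ if $\|Dg(x)-Dg(x')\|\le C\omega(\|x-x'\|)$ on each bounded set, with $C$ depending on the set. For $\omega(r)=r^\alpha$ we write $C^{1,\alpha}$. We put

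$$\|g\|_{1,\alpha;R}:=\sup\|g\|+\sup\|Dg\|+[Dg]_\alpha,$$

where the suprema and the Hölder seminorm $[\cdot]_\alpha$ are taken over $RB$.

Let $\mathcal L$ be the space of affine maps $\ell(x)=Lx+b$ from $\mathbb R^n$ to $\mathbb R^m$, with Lebesgue outer measure $|\cdot|$. Let $\mathcal L_R$ be the subset on which $\|L\|,\|b\|\le R$. We write $\operatorname{reg}_R(g)$ and $\operatorname{subreg}_R(g)$ for the suprema of the two moduli over $a\in S(g)\cap RB$, with value $0$ if this set is empty.

We use Mordukhovich's criterion in the following form ([12]; [11, Theorem 9.43]). As usual, $\inf\emptyset=+\infty$.

**Lemma 2.1.** *Let $\Phi:\mathbb R^n\rightrightarrows\mathbb R^m$ be closed, let $0\in\Phi(a)$, and suppose that*

$$s:=\inf\{\|u\|:(u,\lambda)\in N(\operatorname{Gr}(\Phi),(a,0)),\ \|\lambda\|=1\}>0.$$

*Then for each $\tau>1/s$ one has $d(x,\Phi^{-1}(y))\le\tau\,d(y,\Phi(x))$ for all $(x,y)$ near $(a,0)$.*

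Our lower bounds come from an elementary observation.

**Lemma 2.2.** *Let $h$ be a $C^1$ function on a Hilbert space, $S=\{h\le0\}$ and $a\in\operatorname{bd}(S)$. If $d(x,S)\le\tau[h(x)]_+$ near $a$, then $\tau\|\nabla h(a)\|\ge1$.*

*Proof.* Take $x_k\notin S$ with $x_k\to a$, and $u_k\in S$ with $\|x_k-u_k\|\le(1+1/k)d(x_k,S)$. Then $u_k\to a$, and for large $k$,

$$0<d(x_k,S)\le\tau\big(h(x_k)-h(u_k)\big)\le\tau\big(\|\nabla h(a)\|+o(1)\big)d(x_k,S).\qquad\square$$

## 3. Subsmooth Generalized Constraint Equations with a Modulus

A closed set $E\subseteq\mathbb R^d$ is called *$\omega$-subsmooth* if for each $R>0$ there is $M>0$ such that

$$\langle\nu,z'-z\rangle\le M\|z'-z\|\,\omega(\|z'-z\|)\tag{3.1}$$

whenever $z,z'\in E\cap RB$ and $\nu\in N(E,z)\cap B$. This is a quantitative form of the notion in [1]; compare [13, 14]. By (3.1), every limiting normal is a Fréchet normal, so the three normal cones coincide.

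**Definition 3.1.** The pair $(F,A)$ is *$\omega$-subsmooth* if $\operatorname{Gr}(F)$ and $A$ are $\omega$-subsmooth, the set $G:=\operatorname{Gr}(F)\cap(A\times\mathbb R^m)$ is nonempty, and for each $R>0$ there is $\kappa>0$ such that

$$d(z,G)\le\kappa\big(d(z,\operatorname{Gr}(F))+d(x,A)\big)\quad\forall z=(x,y)\in RB.\tag{3.2}$$

For sets and for pairs, we say *$\alpha$-subsmooth* when $\omega(r)=r^\alpha$.

*Remark 3.2.* The compatibility condition (3.2) does not involve $g$. By compactness, it need only be checked near each point of $G$. It holds if $A=\mathbb R^n$, or if $F$ is Lipschitz-like at the points of $G$. It cannot be dropped from our results: if $F$ equals $\mathbb R^m$ on a closed set and is empty elsewhere, then (1.2) at all solutions is equivalent to (3.2), whatever $g$ is.

Examples of $\alpha$-subsmooth pairs are given by $F(x)=h(x)+K$, with $h\in C^{1,\alpha}$ and $K$ nonempty, closed and convex, and by $F(x)=[f(x),+\infty)$ with $f$ lower-$C^{1,\alpha}$ [13]. In both cases $A$ may be any nonempty $\alpha$-subsmooth set.

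For a fixed $g$, put $G_g:=\{(x,y-g(x)):(x,y)\in G\}$. For a $C^1$ perturbation $\phi$ and $a\in S(g+\phi)$, put

$$s(\phi,a):=\inf\{\|u+D\phi(a)^*\lambda\|:(u,\lambda)\in N(G_g,(a,\phi(a))),\ \|\lambda\|=1\}.\tag{3.3}$$

**Proposition 3.3.** *Let $(F,A)$ be $\omega$-subsmooth and $g\in C^{1,\omega}$. Then $G_g$ is $\omega$-subsmooth. Moreover, if $s(\phi,a)>0$ and (3.2) holds with constant $\kappa$ near $(a,g(a)+\phi(a))$, then*

$$\operatorname{reg}(g+\phi,a)\le\kappa\Big(1+\frac{1+\|D(g+\phi)(a)\|}{s(\phi,a)}\Big).\tag{3.4}$$

*Proof.* We first argue as in [3, Theorem 4.1]. A vector $\nu\in\widehat N(G,z)\cap B$ is a Fréchet subgradient of $d(\cdot,G)$ at $z$, and hence of the right side of (3.2). Clarke's sum rule gives

$$\nu\in\kappa\big(N_c(\operatorname{Gr}(F),z)\cap B+N_c(A\times\mathbb R^m,z)\cap B\big).$$

So (3.1) holds for Fréchet normals of $G$, and then for limiting normals by passage to the limit.

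The $C^{1,\omega}$ diffeomorphism $\Psi(x,y)=(x,y+g(x))$ maps $G_g$ onto $G$. On a bounded set, every unit normal $\nu$ of $G_g$ at $z$ has the form $D\Psi(z)^*\mu$ with $\mu\in N(G,\Psi(z))$ and $\|\mu\|\le C$. Hence

$$\langle\nu,z'-z\rangle\le\langle\mu,\Psi(z')-\Psi(z)\rangle+C\|z'-z\|\,\omega(\|z'-z\|).$$

Since $\Psi$ is Lipschitz on bounded sets, $G_g$ is $\omega$-subsmooth.

Now let $k=g+\phi$, and let $\Phi$ be the multifunction with graph $G_k$. Then $\Phi^{-1}(y)=S(k+y)$. The normals of $G_k$ at $(a,0)$ are the vectors $(u+D\phi(a)^*\lambda,\lambda)$ with $(u,\lambda)\in N(G_g,(a,\phi(a)))$. Thus Lemma 2.1 applies with any $\tau>1/s(\phi,a)$.

Fix $l>\|Dk(a)\|$. For $(x,y)$ near $(a,0)$, put $e=d(k(x)+y,F(x))+d(x,A)$, and let $(x',y')$ be a point of $G$ nearest to $(x,k(x)+y)$. These two points are near $(a,k(a))$ and at distance at most $\kappa e$. Therefore

$$d(x,S(k+y))\le\|x-x'\|+\tau\|y+k(x')-y'\|\le\kappa e+\tau(1+l)\kappa e.$$

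This proves (3.4). □

The next proposition is the key to the almost-everywhere results. It shows that the unit normal bundle

$$\operatorname{Nor}_R(E):=\{(z,\nu):z\in E\cap RB,\ \nu\in N(E,z),\ \|\nu\|=1\}$$

can be covered by as few cells as a hypersurface, provided that the cells have different sizes in $z$ and in $\nu$.

**Proposition 3.4.** *Let $E\subseteq\mathbb R^d$ be $\omega$-subsmooth and $R>0$. There is $C$ such that, for each $r\in(0,1]$, the set $\operatorname{Nor}_R(E)$ can be partitioned into at most $Cr^{1-d}$ cells, and any two members of one cell satisfy*

$$\|z-z'\|\le r,\qquad\|\nu-\nu'\|\le C\omega(r),\qquad|\langle\nu,z'-z\rangle|\le Cr\omega(r).\tag{3.5}$$

*Proof.* Let $M$ be as in (3.1). Split $\operatorname{Nor}_R(E)$ into finitely many pieces, independent of $r$, such that on each piece $M\omega(\|z-z'\|)\le1/8$ and $\|\nu-e\|\le1/4$ for a fixed unit vector $e$. It suffices to treat one piece.

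Put $t=r/(4M\omega(r))$, and note that $t\le1/(4M\omega(1))$. For two members of the piece, write $p=z+t\nu$, $p'=z'+t\nu'$ and $\varrho=\|z-z'\|$. If $\varrho\ge r$, then $\omega(\varrho)\le\varrho\,\omega(r)/r$, and (3.1) gives

$$\langle p-p',z-z'\rangle\ge\varrho^2-2tM\varrho\,\omega(\varrho)\ge\varrho^2/2.$$

In all cases, therefore,

$$\varrho\le\max\{r,2\|p-p'\|\}.\tag{3.6}$$

Next,

$$\langle\nu,p'-p\rangle=\langle\nu,z'-z\rangle+t(\langle\nu,\nu'\rangle-1)\le\varrho/8,$$

and likewise $\langle\nu',p-p'\rangle\le\varrho/8$. Hence $|\langle e,p-p'\rangle|\le\|p-p'\|/4+\varrho/8$. If $\|p-p'\|\ge r/2$, this is at most $\|p-p'\|/2$ by (3.6). In that case the projections of $p$ and $p'$ onto $e^\perp$ are at least $r/4$ apart.

All these projections lie in a ball of $e^\perp$ that is independent of $r$. Partition the ball into at most $Cr^{1-d}$ sets of diameter less than $r/4$, and take their preimages as cells. Within a cell we have $\|p-p'\|<r/2$. Hence $\varrho\le r$ and

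$$\|\nu-\nu'\|\le\frac{3r}{2t}=6M\omega(r).$$

Finally, $\langle\nu,z'-z\rangle\le Mr\omega(r)$, while

$$\langle\nu,z-z'\rangle\le\langle\nu',z-z'\rangle+6Mr\omega(r)\le7Mr\omega(r).\qquad\square$$

## 4. Main Results

We first prove the almost-everywhere theorems, then construct examples showing that their exponents are optimal, and finally treat perturbations in Hölder norms.

### 4.1. Metric Regularity for Almost Every Perturbation

**Theorem 4.1.** *Let $(F,A)$ be $\omega$-subsmooth, $g\in C^{1,\omega}$ and $R>0$. There is $C$ such that, for all sufficiently small $r>0$,*

$$\big|\{\ell\in\mathcal L_R:\operatorname{reg}_R(g+\ell)>C/\omega(r)\}\big|\le C\,\frac{\omega(r)^{n+1}}{r^{n-1}}.\tag{4.1}$$

*Consequently, if*

$$\liminf_{r\to0^+}\frac{\omega(r)}{r^{\alpha_n}}=0,\tag{4.2}$$

*then (GCE$_{g+\ell}$) is metrically regular at every solution for almost every $\ell\in\mathcal L$. If $\omega(r)=r^\alpha$ with $\alpha>\alpha_n$, then there is $C'$ such that*

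$$\big|\{\ell\in\mathcal L_R:\operatorname{reg}_R(g+\ell)>t\}\big|\le C't^{-\gamma}\quad\forall t\ge1.\tag{4.3}$$

*Proof.* Constants in this proof do not depend on $r$ or $\ell$. Put $w=\omega(r)\le1$. By (3.4), it suffices to estimate the measure of

$$Z:=\{\ell\in\mathcal L_R:s(\ell,a)<w\text{ for some }a\in S(g+\ell)\cap RB\}.$$

Apply Proposition 3.4 to $G_g\subseteq\mathbb R^{n+m}$ with radius $R^2+2R$. Choose a representative in each of the at most $Cr^{1-n-m}$ cells.

Let $\ell(x)=Lx+b$ belong to $Z$, with corresponding solution $a$. At $z=(a,\ell(a))$ the set $G_g$ has a unit normal $\nu=(u,\lambda)$ with $\|u+L^*\lambda\|\le w\|\lambda\|$. In particular, $\|\lambda\|\ge1/(R+2)$.

Let $z_0=(x_0,y_0)$ and $\nu_0=(u_0,\lambda_0)$ represent the cell of $(z,\nu)$. For small $r$, (3.5) gives $\|\lambda_0\|\ge1/(2R+4)$ and

$$\|u_0+L^*\lambda_0\|\le Cw,\qquad\|\ell(x_0)-y_0\|\le Cr.\tag{4.4}$$

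It also gives

$$|\langle\lambda_0,\ell(x_0)-y_0\rangle|=|\langle\nu_0,z-z_0\rangle-\langle u_0+L^*\lambda_0,a-x_0\rangle|\le Crw.\tag{4.5}$$

Use an orthonormal basis of $\mathbb R^m$ whose first vector is $\lambda_0/\|\lambda_0\|$. By (4.4), the first row of $L$ lies in a ball of radius $Cw$ determined by the cell. So $L$ lies in a set of measure at most $Cw^n$. For each such $L$, (4.4) and (4.5) confine $b$ to a set of measure at most $Cr^mw$. Summing over the cells,

$$|Z|\le Cr^{1-n-m}\cdot w^n\cdot r^mw=Cw^{n+1}r^{1-n}.$$

This proves (4.1).

Under (4.2), the right side of (4.1) tends to $0$ along a sequence. Hence $\operatorname{reg}_R(g+\ell)<\infty$ for almost every $\ell\in\mathcal L_R$, and we let $R$ run through the positive integers. Finally, (4.3) follows for large $t$ by taking $t=Cr^{-\alpha}$, and for the remaining $t$ by enlarging $C'$. □

For a single $C^{1,\alpha}$ inequality, this is an elementary covering argument of Sard type. Proposition 3.4 is what allows corners, arbitrary codimension and set-valued data.

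Two closed sets $E,E'$ are *transversal* at a common point $z$ if $N(E,z)\cap(-N(E',z))=\{0\}$. It is well known (see [6]) that they are then *linearly regular* at $z$: for some $\tau$ and all $x$ near $z$,

$$d(x,E\cap E')\le\tau\big(d(x,E)+d(x,E')\big).$$

**Theorem 4.2.** *Let $E,E'\subseteq\mathbb R^d$, $d\ge2$, be $\omega$-subsmooth, and suppose that $\liminf_{r\to0^+}\omega(r)/r^{1-2/d}=0$. Then, for almost every $(Q,b)\in SO(d)\times\mathbb R^d$, the sets $E$ and $QE'+b$ are transversal at every common point.*

*Proof.* Fix $R$ and put $w=\omega(r)$. Consider the motions for which there are $(z,\nu)\in\operatorname{Nor}_R(E)$ and $(z',\nu')\in\operatorname{Nor}_R(E')$ with $z=Qz'+b$ and $\nu=-Q\nu'$. Let $(z_0,\nu_0)$ and $(z_0',\nu_0')$ be fixed representatives of their cells.

By (3.5), $\|\nu_0+Q\nu_0'\|\le Cw$. This confines $Q$ to a set of Haar measure at most $Cw^{d-1}$. The vector

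$$b-(z_0-Qz_0')=(z-z_0)-Q(z'-z_0')$$

has norm at most $2r$. By (3.5) and the bound on $\nu_0+Q\nu_0'$, its component along $\nu_0$ is at most $Crw$ in absolute value. For fixed $Q$, this confines $b$ to a set of measure at most $Cr^dw$.

There are at most $Cr^{2-2d}$ pairs of cells, so the total measure is at most $Cw^dr^{2-d}$. Let $r\to0$ along a suitable sequence, and then let $R\to\infty$. □

### 4.2. Robust Failure of Metric Subregularity

Our examples come from one self-similar construction. It combines Whitney's chains [9] with the covering mechanism that underlies blenders in dynamics [15].

Fix $\alpha\in(0,1]$ and $\rho\in(0,1/10)$. A *pattern* is a family $(x_i,\ell_i)_{i\in I}$ of points and affine functions $\ell_i=\langle v_i,\cdot\rangle+c_i$ such that

$$\|x_i\|\le\tfrac14,\qquad\|x_i-x_j\|\ge5\rho\ \ (i\ne j),\qquad\|v_i\|\le1,\qquad|c_i|\le3.$$

Let $\chi$ be a smooth function of $\|x\|^2$ that equals $1$ on $B$ and vanishes outside $2B$. Fix $x_*$ with $\|x_*\|=3/4$, and put

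$$f_0(x)=4\chi(10(x-x_*))-4\chi(10(x+x_*))+\sum_{i\in I}\chi\Big(\frac{x-x_i}{\rho}\Big)\ell_i(x).$$

The terms have disjoint supports, contained in the interior of $B$. Let $T_i(x)=x_i+\rho x$, and for $\mathbf i=(i_1,\dots,i_k)\in I^k$ let $T_{\mathbf i}=T_{i_1}\circ\dots\circ T_{i_k}$. Define

$$f=\sum_{k\ge0}f_k,\qquad f_k=\rho^{k(1+\alpha)}\sum_{\mathbf i\in I^k}f_0\circ T_{\mathbf i}^{-1}.\tag{4.6}$$

For a function $\phi$, put

$$\mathcal R_i\phi=\rho^{-1-\alpha}(\phi-\ell_i)\circ T_i,\qquad\mathcal R_{\mathbf i}=\mathcal R_{i_k}\circ\dots\circ\mathcal R_{i_1}.$$

These operators do not increase the seminorm $[\nabla\phi]_\alpha$ on $B$. Let $\mathcal K$ be the set of $C^1$ functions $\phi$ with

$$|\phi(0)|\le1,\qquad\|\nabla\phi(0)\|\le1,\qquad[\nabla\phi]_\alpha\le\rho^\alpha/10\ \text{ on }B.$$

**Lemma 4.3.** *The function $f$ is of class $C^{1,\alpha}$ and is supported in $B$. There is $C\ge1$ with the following property. If $\mathbf i\in I^k$ and $\mathcal R_{\mathbf i}\phi\in\mathcal K$, then $T_{\mathbf i}(B)$ contains a boundary point $a_{\mathbf i}$ of $\{f\le\phi\}$ with*

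$$\|\nabla(f-\phi)(a_{\mathbf i})\|\le C\rho^{k\alpha}.\tag{4.7}$$

*Proof.* For fixed $k$, the balls $T_{\mathbf i}(B)$ are uniformly separated. Hence $f_k$ is smooth, with $\|\nabla f_k\|\le C\rho^{k\alpha}$ and $\|D^2f_k\|\le C\rho^{k(\alpha-1)}$. If $\alpha<1$, then

$$\|\nabla f(x)-\nabla f(x')\|\le C\sum_k\min\{\rho^{k\alpha},\rho^{k(\alpha-1)}\|x-x'\|\}\le C\|x-x'\|^\alpha.$$

If $\alpha=1$, note that $f_k$ is affine on each ball of generation $k+1$, and that all later terms are supported in these balls. At each point, at most one $D^2f_k$ is therefore nonzero. So the gradients of the partial sums are uniformly Lipschitz, and $\nabla f$ is Lipschitz.

By construction, $\mathcal R_if=f$ on $B$. Hence

$$(f-\phi)\circ T_{\mathbf i}=\rho^{k(1+\alpha)}(f-\mathcal R_{\mathbf i}\phi)\quad\text{on }B.\tag{4.8}$$

On $B$, members of $\mathcal K$ are bounded by $3$ and have gradients bounded by $2$. Since $f(\pm x_*)=\pm4$, the function $f-\phi$ has opposite signs at the points $T_{\mathbf i}(\pm x_*)$. The segment between them contains a boundary point of $\{f\le\phi\}$. Differentiating (4.8) gives (4.7). □

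A *chain* is a finite sequence of points in which consecutive points are at distance $5\rho$. The ball $\frac14B\subseteq\mathbb R^n$ contains a cubical grid of mesh $5\rho$ with at least $\theta_n\rho^{-n}$ points, where $\theta_n=(10\sqrt n)^{-n}$. Traversing the grid back and forth orders it as a single chain. So, if $V\subseteq B$ is finite and

$$\#V\cdot J\le\theta_n\rho^{-n},\tag{4.9}$$

we can cut out disjoint chains $x_{v,1},\dots,x_{v,J}$, one for each $v\in V$. Any numbers $c_1,\dots,c_J\in[-3,3]$ then define a pattern by

$$\ell_{v,j}=\langle v,\cdot\rangle+c_j.\tag{4.10}$$

**Theorem 4.4.** *Let $0<\alpha<\alpha_n$. There is a compactly supported $f\in C^{1,\alpha}(\mathbb R^n)$ with the following property. For every $C^1$ function $g$ with $\|g\|_{1,\alpha;1}\le1$, the set $\{f\le g\}$ has a boundary point $a\in\frac12B$ with $\nabla f(a)=\nabla g(a)$.*

*In particular, for the $\alpha$-subsmooth pair $F(x)=[f(x),+\infty)$, $A=\mathbb R^n$, the equation (GCE$_g$) is not metrically subregular at $a$.*

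*Proof.* Let $V\subseteq B$ be a $(\rho^\alpha/10)$-net of $B$ with $\#V\le C_n\rho^{-n\alpha}$. Choose $-3=c_1<\dots<c_J=3$ with steps at most $\rho^{1+\alpha}$ and $J\le8\rho^{-1-\alpha}$. The assumption $\alpha<\alpha_n$ means that $n\alpha+1+\alpha<n$. So (4.9) holds for small $\rho$. Fix such a $\rho$, and let $f$ be given by (4.6) and (4.10).

We claim that

$$\text{for every }\phi\in\mathcal K\text{ there is }i\in I\text{ with }\mathcal R_i\phi\in\mathcal K.\tag{4.11}$$

Choose $v\in V$ within $\rho^\alpha/10$ of $\nabla\phi(0)$. Then $\|\nabla\phi-v\|\le\rho^\alpha/5$ and $|\phi-\langle v,\cdot\rangle|\le2$ on $B$. Put

$$e_j=\phi(x_{v,j})-\langle v,x_{v,j}\rangle-c_j.\tag{4.12}$$

Then $e_1>0>e_J$, and

$$|e_{j+1}-e_j|\le5\rho\cdot\frac{\rho^\alpha}{5}+\rho^{1+\alpha}=2\rho^{1+\alpha}.$$

Hence $|e_j|\le\rho^{1+\alpha}$ for some $j$. For $i=(v,j)$ we get $|\mathcal R_i\phi(0)|\le1$ and $\|\nabla\mathcal R_i\phi(0)\|\le1/5$. Since the Hölder seminorm does not increase, (4.11) follows.

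Iterating (4.11) gives $i_1,i_2,\dots$ with $\mathcal R_{(i_1,\dots,i_k)}\phi\in\mathcal K$ for all $k$. The corresponding balls are nested and shrink to a point $a\in\frac12B$. The boundary points given by Lemma 4.3 converge to $a$. Thus $a\in\operatorname{bd}\{f\le\phi\}$ and $\nabla(f-\phi)(a)=0$.

If $\|g\|_{1,\alpha;1}\le1$, then $\rho^\alpha g/10\in\mathcal K$. So $10\rho^{-\alpha}f$ has the required property. The last assertion follows from Lemma 2.2. □

Above the threshold, the same construction shows that $\gamma$ cannot be increased in (4.3), even for subregularity.

**Theorem 4.5.** *Let $\alpha_n<\alpha\le1$ and $\varepsilon>0$. There are $f\in C^{1,\alpha}(\mathbb R^n)$ and $c>0$ such that, for $F(x)=[f(x),+\infty)$ and $A=\mathbb R^n$,*

$$\big|\{\ell\in\mathcal L_1:\operatorname{subreg}_1(\ell)>t\}\big|\ge c\,t^{-\gamma-\varepsilon}\quad\forall t\ge1.$$

*Proof.* Put $J=\lceil\rho^{-n(1-\alpha)}\rceil$ and $c_j=8j\rho^{1+\alpha}$. Since $\alpha\gamma=1+\alpha-n(1-\alpha)>0$, we have $c_J\le16\rho^{\alpha\gamma}\le1/4$ for small $\rho$.

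The ball $\frac14B$ contains a $3\rho^\alpha$-separated set of at least $(12\rho^\alpha)^{-n}$ points. Let $V$ consist of $\lfloor\theta\rho^{-n\alpha}\rfloor$ of them, where $\theta=\min\{12^{-n},\theta_n/2\}$. Then (4.9) holds. Fix $\rho$ so small that, in addition, $\rho^\alpha\le1/2$ and $\#V\cdot J\ge\rho^{-n+\alpha\varepsilon}$. Define $f$ by (4.6) and (4.10).

The affine members of $\mathcal K$ form the set $\mathcal L_1$. Each $\mathcal R_i$ is an affine bijection of $\mathcal L$, and its inverse multiplies measure by $\rho^{n\alpha+1+\alpha}$. For $i=(v,j)$, with $e_j$ as in (4.12),

$$\mathcal R_i^{-1}(\mathcal L_1)=\{\phi\in\mathcal L:\|\nabla\phi-v\|\le\rho^\alpha,\ |e_j|\le\rho^{1+\alpha}\}\subseteq\mathcal L_1.$$

These sets are pairwise disjoint. For different $v$, this follows from the separation of $V$. For the same $v$, it follows from

$$e_j-e_{j+1}\ge8\rho^{1+\alpha}-5\rho\cdot\rho^\alpha=3\rho^{1+\alpha}.$$

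Therefore the sets $\mathcal R_{\mathbf i}^{-1}(\mathcal L_1)$, $\mathbf i\in I^k$, are disjoint subsets of $\mathcal L_1$. Their total measure is

$$|\mathcal L_1|\big(\#V\cdot J\rho^{n\alpha+1+\alpha}\big)^k\ge|\mathcal L_1|\,\rho^{k\alpha(\gamma+\varepsilon)}.$$

By Lemmas 4.3 and 2.2, $\operatorname{subreg}_1(\ell)\ge C^{-1}\rho^{-k\alpha}$ on their union. It remains to take the least $k$ with $C^{-1}\rho^{-k\alpha}>t$. □

**Corollary 4.6.** *Let $d\ge3$ and $0<\alpha<1-2/d$. There are a $C^{1,\alpha}$ epigraph $E\subseteq\mathbb R^d$ and a half-space $E'$ such that, for every rigid motion $(Q,b)$ near the identity, $E$ and $QE'+b$ fail to be linearly regular at some common point.*

*Proof.* Note that $\alpha_{d-1}=1-2/d$. Let $E$ be the epigraph of the function $f$ of Theorem 4.4 with $n=d-1$, and let $E'=\{(x,y):y\le0\}$. A small motion takes $E'$ to $\{y\le\ell(x)\}$ with $\|\ell\|_{1,\alpha;1}\le1$. Let $a$ be the point given by Theorem 4.4 for $g=\ell$. Linear regularity at $(a,f(a))$, applied to the points $(x,\ell(x))$, would give a local error bound for $f\le\ell$ at $a$. This is impossible. □

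**Corollary 4.7.** *On an infinite-dimensional separable Hilbert space there is a $C^{1,1}$ function $f$ such that, for every $C^1$ function $g$ with $\|g\|_{1,1;1}\le1$, inequality (1.1) has a solution with no local error bound.*

*Proof.* Repeat the proof of Theorem 4.4 with $\alpha=1$, $\rho=1/20$ and a countable dense set $V\subseteq B$. In place of the grid, take $x_{v,j}=5\rho\,\xi_{v,j}/\sqrt2$, where the $\xi_{v,j}$ are orthonormal. These points lie in $\frac14B$, and any two are at distance $5\rho$. So (4.9) is not needed. The proof of Lemma 4.3 is unchanged. □

### 4.3. Perturbations in Hölder Norms

By Theorem 4.4, perturbations that are small in $C^{1,\alpha}$ may be unable to restore subregularity. We now show that this is no longer so in any weaker Hölder norm. The following scale-free lemma uses Thurston's idea of moving the vertices of a triangulation [16] and Donaldson's scheme of successive perturbations by colour classes [17].

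**Lemma 4.8.** *There are $\delta\in(0,1)$ and $C_n$, depending only on $n$, with the following property. For every $E\subseteq\mathbb R^n\times\mathbb R^m$ there is a $C^\infty$ map $\psi:\mathbb R^n\to\mathbb R^m$ with $\|\psi\|\le1$, $\|D\psi\|\le1$ and $\|D^2\psi\|\le C_n$, for which no triple $(x,u,\lambda)$ satisfies both of the following conditions:*

(a) *$(x,\psi(x))\in E$, $\|\lambda\|=1$ and $\|u+D\psi(x)^*\lambda\|\le\delta$;*

(b) *$\langle u,x'-x\rangle+\langle\lambda,y'-\psi(x)\rangle\le\delta$ for all $(x',y')\in E$ with $\|x'-x\|\le3$ and $\|y'\|\le1$.*

*Proof.* Fix a periodic triangulation of $\mathbb R^n$ whose simplices have diameter at most $1$. We consider closed simplices of all dimensions, and call a map *piecewise affine* if it is affine on each of them.

For a simplex $\sigma$, let $\pi_\sigma$ be the orthogonal projection onto its affine hull, and let $\sigma^\perp$ be the space of directions normal to that hull. Put

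$$E_\sigma=\{(x',y')\in E:d(x',\sigma)\le1,\ \|y'\|\le1\}.$$

For a piecewise affine map $p$, let $p_\sigma$ be the affine map on $\mathbb R^n$ that agrees with $p$ on $\sigma$ and is constant along $\sigma^\perp$. When $E_\sigma\ne\emptyset$, define

$$\Delta_\sigma(p)=\max_{\substack{\|\lambda\|=1\\ \xi\in\sigma^\perp,\ \|\xi\|\le2}}\ \inf_{(x',y')\in E_\sigma}\big[\langle\lambda,p_\sigma(x')-y'\rangle-\langle\xi,x'-\pi_\sigma x'\rangle\big].\tag{4.13}$$

There are finitely many simplices up to translation. So there is $K=K(n)\ge1$ such that every bounded piecewise affine $p$ is $K\|p\|_\infty$-Lipschitz, and

$$|\Delta_\sigma(p)-\Delta_\sigma(q)|\le K\|p-q\|_\infty.\tag{4.14}$$

For each $p$, $\sigma$ and $t>0$, there is a constant vector $y$ with

$$\|y\|\le t,\qquad|\Delta_\sigma(p+y)|\ge t/2.\tag{4.15}$$

Indeed, take $y=0$ if $\Delta_\sigma(p)\le-t/2$. Otherwise take $y=t\lambda$, where $\lambda$ attains the maximum in (4.13).

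*Step 1: a piecewise affine map.* Colour the simplices with $N=N(n)$ colours so that distinct simplices of one colour have no common vertex. Put $t_j=(8K)^{-j}$ and $p^0=0$.

To obtain $p^j$, apply (4.15) to $p^{j-1}$ with $t=t_j$, for each $\sigma$ of colour $j$ with $E_\sigma\ne\emptyset$. Add the resulting vector to the values at the vertices of $\sigma$, keep all other vertex values, and interpolate. Let $p=p^N$. Then

$$\|p-p^j\|_\infty\le2t_{j+1}=\frac{t_j}{4K}\qquad(0\le j\le N).$$

Hence $p$ is bounded by $1$ and is $1$-Lipschitz. Since $\Delta_\sigma(p^j)$ depends only on the restriction of $p^j$ to $\sigma$, (4.14) and (4.15) give

$$|\Delta_\sigma(p)|\ge t_N/4=:10\delta\quad\text{whenever }E_\sigma\ne\emptyset.\tag{4.16}$$

*Step 2: smoothing.* Every point $\bar x$ is the centre of an open ball of radius at most $\delta$ that meets only simplices containing $\bar x$. By periodicity and Lebesgue's covering lemma, there is $\varepsilon=\varepsilon(n)\in(0,\delta]$ such that every ball $B(x,\varepsilon)$ lies in such a ball. Let $\psi$ be the convolution of $p$ with a standard mollifier supported in $B(0,\varepsilon)$. It satisfies the stated bounds, and $\|\psi-p\|_\infty\le\delta$.

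Given $x$, choose $\bar x$ as above, and let $\sigma$ be the smallest simplex containing $\bar x$. Then $\sigma$ is a face of every simplex that meets $B(x,\varepsilon)$. Let $P$ be the orthogonal projection onto the direction space of $\sigma$. Almost everywhere in $B(x,\varepsilon)$ we have $Dp\,P=Dp_\sigma$. Also $p$ and $p_\sigma$ are $1$-Lipschitz and agree at $\bar x$. Therefore

$$D\psi(x)P=Dp_\sigma,\qquad\|\psi(x)-p_\sigma(x)\|\le3\delta,\qquad d(x,\sigma)\le\delta.\tag{4.17}$$

*Step 3: verification.* Suppose that $(x,u,\lambda)$ satisfies (a) and (b). Then $(x,\psi(x))\in E_\sigma$. By (4.17), every bracket in (4.13) has absolute value at most $5\delta$ at this point. Hence $\Delta_\sigma(p)\le5\delta$.

Now use the given $\lambda$ and $\xi=u-Pu$, noting that $\|\xi\|\le\|u\|\le2$. The bracket is an affine function of $(x',y')$. Its gradient in $y'$ is $-\lambda$. Its gradient in $x'$ is $PD\psi(x)^*\lambda-\xi$, which is within $\delta$ of $-u$ by (a). Every point of $E_\sigma$ satisfies $\|x'-x\|\le3$. So (b) gives

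$$\Delta_\sigma(p)\ge-5\delta-\delta-3\delta=-9\delta.$$

The two bounds contradict (4.16). □

**Theorem 4.9.** *Let $(F,A)$ be $\omega$-subsmooth, $g\in C^{1,\omega}$ and $R>0$. There is $C$ such that, for every sufficiently small $r>0$, some $C^\infty$ map $\phi_r$ satisfies*

$$\|D^k\phi_r\|_\infty\le C\omega(r)r^{1-k}\quad(k=0,1,2),\qquad\operatorname{reg}_R(g+\phi_r)\le\frac{C}{\omega(r)}.\tag{4.18}$$

*If $\omega(r)=r^\alpha$ and $0<\beta<\alpha$, then $\|\phi_r\|_{1,\beta;R}=O(r^{\alpha-\beta})$ as $r\to0$.*

*Proof.* Let $M$ be the constant in (3.1) for $G_g$ on $(R+6)B$. Put $w=75M\omega(r)/\delta$, and assume that $r,w\le1$. Apply Lemma 4.8 to

$$E=\{(x/r,\ y/(wr)):(x,y)\in G_g\},$$

and put $\phi_r(x)=wr\,\psi(x/r)$. The derivative bounds follow at once.

Suppose that $a\in S(g+\phi_r)\cap RB$ and $s(\phi_r,a)<\delta w$. Then $G_g$ has a normal $(u,\lambda)$ at $z=(a,\phi_r(a))$ with $\|\lambda\|=1$ and $\|u+D\phi_r(a)^*\lambda\|\le\delta w$. In particular, $\|(u,\lambda)\|\le3$.

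If $z'=(x',y')\in G_g$, $\|x'-a\|\le3r$ and $\|y'\|\le wr$, then $\|z'-z\|\le5r$. Hence

$$\langle(u,\lambda),z'-z\rangle\le15Mr\,\omega(5r)\le75Mr\,\omega(r)=\delta wr.$$

So the triple $(a/r,u/w,\lambda)$ satisfies (a) and (b) of Lemma 4.8, which is impossible. Thus $s(\phi_r,a)\ge\delta w$ at every solution in $RB$, and (3.4) gives (4.18).

Finally,

$$\|D\phi_r(x)-D\phi_r(x')\|\le C\omega(r)\min\{1,\|x-x'\|/r\},$$

so $[D\phi_r]_\beta\le C\omega(r)r^{-\beta}$. This gives the last assertion. □

Combining these theorems, we obtain the following equivalence.

**Corollary 4.10.** *Let $\alpha,\beta\in(0,1]$ with $\alpha\ne\alpha_n$. The following statements are equivalent:*

(i) *for every $m$, every $\alpha$-subsmooth pair $(F,A)$ with $F:\mathbb R^n\rightrightarrows\mathbb R^m$, every $g\in C^{1,\alpha}$ and all $R,\varepsilon>0$, there is a $C^\infty$ map $\phi$ with $\|\phi\|_{1,\beta;R}<\varepsilon$ such that (GCE$_{g+\phi}$) is metrically regular at every solution in $RB$;*

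(ii) *the same holds with "metrically subregular" in place of "metrically regular";*

(iii) *$\alpha>\alpha_n$ or $\beta<\alpha$.*

*Proof.* Theorems 4.1 and 4.9 give (iii)⇒(i), and (i)⇒(ii) is clear. If (iii) fails, then $\alpha<\alpha_n$ and $\beta\ge\alpha$, so $\|\phi\|_{1,\alpha;1}\le2\|\phi\|_{1,\beta;1}$. Theorem 4.4 then contradicts (ii) for $g=0$, $R=1$ and $\varepsilon=1/2$. □

*Remark 4.11.* For $n=1$, condition (4.2) holds for every modulus. For $n\ge2$, it holds whenever $\omega(r)=o(r^{\alpha_n})$. We have not decided whether almost-everywhere regularity holds for the exact modulus $\omega(r)=r^{\alpha_n}$. The same question remains for $\omega(r)=r^{1-2/d}$, $d\ge3$, in Theorem 4.2.
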